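\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{Analyzing the grid dependency of the number of accurate eigenvalues of the three-point Laplacian with an absorbing layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a standard exterior complex scaling grid with $N$ intervals, only of the order of $\log N$ leading eigenvalues of the three-point Laplacian are accurate. This paper determines which property of the grid is responsible, for one-dimensional contours that are graphs on one side of their chord. For a fixed piecewise smooth grid map, the lower limit of the number of accurate eigenvalues divided by $\log N$ tends to $1/(\pi d)$ as the tolerance tends to zero. Here $d$ is the relative distance to the chord of the deepest singularity that is met when the squared step size is continued analytically from the contour towards the chord. With a uniform interior grid, no smoothing of the layer increases this constant. A conformal grading of the whole grid removes the obstruction. For scaling angles below $\pi/2$ we construct quasi-uniform grids, on the standard contour except near its corner, for which the first $cN/\log N$ eigenvalues have the same order of accuracy as on a real uniform grid.
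\end{abstract}

\section{Introduction}
Scattering problems in acoustics, optics and quantum mechanics lead to the Helmholtz equation
\begin{equation}
-\triangle u-k^2u=f
\end{equation}
on an unbounded region, which in a computation is closed off by an absorbing layer. In \emph{exterior complex scaling} (ECS) \cite{Simon}, and in the coordinate stretching form of the \emph{perfectly matched layer} \cite{Berenger,CW}, this layer is a piece of a complex contour. In one dimension the contour follows the real axis from $0$ to $r$ and then bends towards a point $R_z$ with $\Im R_z>0$. With Dirichlet conditions the negative Laplacian has the eigenvalues $(j\pi/R_z)^2$, whatever the shape of the bend.

Very few of these eigenvalues survive discretization. Reps, Vanroose and bin Zubair \cite{RVZ} studied the Shortley--Weller scheme on the broken line $[0,r]\cup[r,R_z]$ and found a spectrum in the shape of a pitchfork, of which only the handle follows the continuous eigenvalues. Reps and Vanroose \cite{RV} related the end of the handle to the loss of wave number independent Krylov convergence. By balancing two terms in an approximate eigenvalue condition, they placed it at $(\rho_b/R_z)^2$ with
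\begin{equation}\label{eq:RV}
\rho_b\approx\frac{W(\mathrm{const}\cdot N)}{d_0},\qquad d_0=\frac{r\,\Im R_z}{|R_z|^2}.
\end{equation}
Here $N$ is the number of intervals and $W$ is the Lambert function, so that $\rho_b$ grows like $\log N$. On a real uniform grid, in contrast, a fixed fraction of the eigenvalues meets any given relative tolerance. For such counts in self-adjoint problems see \cite{Zhang}.

It is natural to ask what causes the logarithm. It could be the corner, the bend as such, or the position of the points along the contour. Can it be avoided while the scheme is unchanged and the interior stays real?

Several lines of work are close to this question. Discrete reflections can be removed or optimized by changing the equations in the layer, as in the reflectionless layer of Chern \cite{Chern} and the grids with independent primal and dual steps of Druskin, G\"uttel and Knizhnerman \cite{DGK}. Non-equidistant ECS grids are used in \cite{WWRS}. Shapiro \cite{Shapiro} finds the limiting eigenvalue distribution for a class of non-normal tridiagonal matrices with an analytic diagonal. Such a distribution does not register $o(N)$ eigenvalues, and a bent contour with a real piece is not analytic. The closest idea to ours comes from optics. Horsley, Artoni and La Rocca \cite{HAL} showed that a medium whose permittivity is holomorphic in a half plane does not reflect from one side. Longhi \cite{Longhi} showed that on a lattice this property is spoiled by Bragg scattering. We apply one-sided holomorphy to the step size of the grid, and bound the remaining effect of the lattice.

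In this paper we answer the question for the one-dimensional model of Section~\ref{sec:model}, in which the contour is a graph on one side of its chord. Section~\ref{sec:depth} attaches a \emph{singularity depth} $d\ge0$ to every piecewise smooth grid map. Section~\ref{sec:law} shows that asymptotically at least $(\log N)/(\pi d)$ eigenvalues are accurate, and that for $d>0$ and small tolerances this is sharp along a sequence of $N$. A uniform interior grid forces $d\ge d_0$, however smooth the layer is. Yet on every smooth contour the points can be placed so that $d=0$. In Section~\ref{sec:conformal} we round the corner of the broken line in an arbitrarily small neighbourhood and grade the grid conformally. This gives $cN/\log N$ accurate eigenvalues, which is optimal up to the logarithm. Section~\ref{sec:examples} treats standard layers and proves the leading term of \eqref{eq:RV} as a count of accurate eigenvalues.

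\section{Model problem}\label{sec:model}
\subsection{The Laplacian on a complex grid}
Dividing the contour by $R_z$ multiplies all eigenvalues, continuous and discrete, by $R_z^2$. We may therefore take the chord to be $[0,1]$, and the exact eigenvalues to be $\lambda_j=\pi^2j^2$.

A \emph{grid map} is a continuous function $z:[0,1]\to\mathbb C$ that is $C^\infty$ on each closed interval of a finite partition with rational break points, and satisfies
\begin{equation}\label{eq:map}
z(0)=0,\qquad z(1)=1,\qquad \Re z'>0,\qquad \Im z\le0 .
\end{equation}
The inequalities hold for every ECS contour whose direction turns monotonically from $0$ to an angle below $\pi/2$. The contour is a graph,
\[
\Gamma=z([0,1])=\{s-iy(s):0\le s\le1\},\qquad y\ge0,\quad y(0)=y(1)=0 .
\]
Throughout, $N$ runs through the multiples of a common denominator of the break points. Put $h=1/N$, $z_j=z(jh)$ and $h_j=z_{j+1}-z_j$. The Shortley--Weller matrix is given by
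\begin{equation}\label{eq:SW}
(L_hu)_j=\frac{2}{h_{j-1}+h_j}\left(\frac{u_{j+1}-u_j}{h_j}-\frac{u_j-u_{j-1}}{h_{j-1}}\right),\qquad 0<j<N,
\end{equation}
with $u_0=u_N=0$.

For $0<\eps<1$ let $\nu_N(\eps)$ be the largest $n$ for which $-L_h$ has eigenvalues $\lambda_{1,h},\dots,\lambda_{n,h}$, each used at most as often as its algebraic multiplicity, with
\[
|\lambda_{j,h}-\lambda_j|\le\eps\lambda_j,\qquad 1\le j\le n .
\]
This is our measure for the length of the handle. The number $\pi\nu_N(\eps)$ plays the role of $\rho_b$ in \eqref{eq:RV}.

\subsection{The characteristic function}
Put $\rho v_j=(u_{j+1}-u_j)/h_j+\rho^2h_ju_j/2$. The recurrence $-L_hu=\rho^2u$ then takes the St\"ormer--Verlet form
\[
\binom{u_{j+1}}{v_{j+1}}=T(\rho h_j)\binom{u_j}{v_j},\qquad
T(t)=\begin{pmatrix}1-t^2/2&t\\-t+t^3/4&1-t^2/2\end{pmatrix}.
\]
Starting from $u_0=0$ and $v_0=1$, it ends at $u_N=F_N(\rho)$, where
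\begin{equation}
F_N(\rho)=\big[T(\rho h_{N-1})\cdots T(\rho h_0)\big]_{12}.
\end{equation}
By the recurrence for tridiagonal determinants, $F_N(\rho)$ is a nonzero constant times $\rho\det(L_h+\rho^2I)$. With
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\]
we have
\begin{equation}\label{eq:T}
T(-t)=T(t)^{-1},\qquad T(t)=e^{tJ}+t^3\left(\tfrac1{24}J+\tfrac18X\right)+O(t^4).
\end{equation}

The \emph{propagator} of a linear system along a path is the matrix that maps initial to final values. We use the spectral norm, for which $\|e^{\zeta J}\|=e^{|\Im\zeta|}$. Two elementary estimates are needed.
\begin{itemize}
\item[(E1)] If two sequences of $N$ matrices have norms at most $1+a$ and differ termwise by at most $b$, their products differ by at most $Nbe^{Na}$.
\item[(E2)] In the Duhamel expansion of the propagator of $V'=(\zeta J+E(s))V$ over $[0,1]$, the term of order $n$ in $E$ has norm at most $e^{|\Im\zeta|}\|E\|_\infty^n/n!$.
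\end{itemize}

\section{The singularity depth of a grid}\label{sec:depth}
For $\delta\ge0$ let
\[
K_\delta=\{s-it:0\le s\le1,\ \delta<t\le y(s)\}.
\]
This is the part of the region between chord and contour that lies deeper than $\delta$. A piecewise smooth function $f$ on $\Gamma$ \emph{extends to} $K_\delta$ if some continuous function on $K_\delta$, holomorphic in the interior, agrees with $f$ on $\Gamma\cap K_\delta$ away from the break points. Let $d(f)\in[0,\max y]$ be the infimum of these $\delta$. Note that only one side of the contour is involved.

The \emph{singularity depth} of the grid map is
\begin{equation}
d=d(g),\qquad\text{where}\quad g(z(x))=z'(x)^2 .
\end{equation}
To leading order $h^2g$ is the squared step, seen as a function of the position on the contour. For functions on $\Gamma$ a prime denotes $d/dz$ along each smooth piece.

Call $\delta>0$ \emph{regular} if $y(s)=\delta$ has finitely many solutions. Almost every $\delta$ is regular, since $y$ has bounded variation. Let $\Gamma_\delta$ be the graph of $-\min(y,\delta)$. If $\delta>d(f)$ is regular, Cauchy's theorem moves integrals of $f$ against entire functions from $\Gamma$ to $\Gamma_\delta$. The same holds for the propagator of a linear system whose coefficients all have depth less than $\delta$. Indeed, over each interval where $y>\delta$, the propagator along the graph of $-\delta-p(y-\delta)$ is constant for $0<p<1$ and continuous for $0\le p\le1$.

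The depth can be read off from the coefficients
\[
c_j(f)=\int_\Gamma f(z)e^{2\pi ijz}\,dz .
\]
The proof is a classical combination of the Cauchy--Hadamard and Plemelj formulas. We use the following facts about the Cauchy integral of a piecewise smooth density on a piecewise smooth arc without cusps \cite{Mus}. Near an inner point of the arc where the density is continuous, the integral extends continuously from either side, and its jump across the arc is the density. Near a point where the density jumps, it is logarithmically unbounded on both sides.

\begin{lem}\label{lem:depth}
For every piecewise smooth $f$ on $\Gamma$,
\begin{equation}\label{eq:hadamard}
d(f)=\max\Big\{0,\ \limsup_{j\to+\infty}\frac{\log|c_j(f)|}{2\pi j}\Big\}.
\end{equation}
Every polynomial in $f,f',f'',\dots$ has depth at most $d(f)$.
\end{lem}
\begin{proof}
Let $\delta_*$ be the right hand side of \eqref{eq:hadamard}. For regular $\delta>d(f)$, integration over $\Gamma_\delta$ gives $c_j(f)=O(e^{2\pi j\delta})$. Hence $\delta_*\le d(f)$.

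For the converse consider
\[
\Phi(w)=\int_\Gamma\frac{f(z)\,dz}{e^{2\pi i(w-z)}-1},\qquad
\Sigma(w)=\sum_{j\ge1}c_j(f)e^{-2\pi ijw}.
\]
The function $\Phi$ is holomorphic off $\Gamma+\mathbb Z$, and $\Sigma$ is holomorphic for $\Im w<-\delta_*$. They agree far below $\Gamma$. So they agree on the connected set of all points below $\Gamma+\mathbb Z$ with $\Im w<-\delta_*$.

Near an inner point of $\Gamma$, the kernel is $1/(2\pi i(w-z))$ plus a holomorphic function. At points of $\Gamma$ deeper than $\delta_*$, the function $\Phi$ is bounded on the lower side, so $f$ has no jump there. At these points $f=\Phi_{\rm below}-\Phi_{\rm above}$. Thus $\Sigma-\Phi$ extends $f$ to $K_{\delta_*}$, which proves \eqref{eq:hadamard}.

All jumps of $f$ lie at depth at most $d(f)$. Integration by parts on each piece therefore gives
\[
c_j(f')=-2\pi ij\,c_j(f)+O(e^{2\pi jd(f)}),
\]
and $d(f')\le d(f)$ by \eqref{eq:hadamard}. Finally, sums and products of extensions are extensions.
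\end{proof}

\section{Predicting the number of accurate eigenvalues}\label{sec:law}
In this section the grid map is fixed, and constants may depend on it.

\subsection{Deforming the discrete problem}
A matrix product cannot be moved to another contour, but a differential equation can. We therefore replace the product by a modified equation, as in backward error analysis \cite[Chapter~IX]{HLW}. What matters here is that its coefficients depend on the grid only through $g$.

\begin{lem}\label{lem:modified}
There are matrices $A_1,A_2,\dots$ whose entries are polynomials in $\rho,g,g',\dots$, with
\[
A_1=\rho^3g\left(\tfrac1{24}J+\tfrac18X\right),
\]
that have the following property. For each $\Lambda>0$ there is an $m$ such that the propagator along $\Gamma$ of
\begin{equation}\label{eq:modified}
\frac{dY}{dz}=(\rho J+A)Y,\qquad A=\sum_{n=1}^mh^{2n}A_n,
\end{equation}
equals $T(\rho h_{N-1})\cdots T(\rho h_0)+O(h^4)$, uniformly for $|\rho|\le\Lambda\log N$.
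\end{lem}
\begin{proof}
On a smooth piece put $S(x,h)=T(\rho(z(x+h)-z(x)))$. We seek a formal series $b(x,h)=\sum_{n\ge0}h^nb_n(x)$ such that $dY/dx=bY$ has the propagator $S(x,h)$ from $x$ to $x+h$. The Taylor series of this propagator is
\[
\sum_{l\ge0}\frac{h^l}{l!}P_l,\qquad P_0=I,\quad P_{l+1}=\partial_xP_l+P_lb .
\]
Its coefficient of $h^{n+1}$ is $b_n$ plus a polynomial in $b_0,\dots,b_{n-1}$ and their derivatives. So $b$ exists and is unique. Give $z^{(l)}$ the weight $l$. By induction, the entries of $b_n$ are polynomials in $\rho,z',z'',\dots$ in which every monomial has weight $n+1$.

By \eqref{eq:T} we have $S(x+h,-h)=S(x,h)^{-1}$. Hence $b(x,-h)$ solves the same problem as $b(x,h)$, and $b_n=0$ for odd $n$. Also by \eqref{eq:T},
\[
b_0=\rho z'J,\qquad b_2=\rho^3z'^3\left(\tfrac1{24}J+\tfrac18X\right).
\]
Now $z'^2=g$ and $z''=g'/2$. By induction, $z^{(l)}$ is a polynomial in $g,g',\dots$ for even $l$, and $z'$ times such a polynomial for odd $l$. A monomial of odd weight has an odd number of factors of odd order. Therefore $b_{2n}=z'A_n$ with $A_n$ as stated.

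Truncate the series after $h^{2m}$, and let $|\rho|\le\Lambda\log N$ with $N$ large. The truncated series has norm at most $(1+|\rho|)\sup|z'|$, and each of its derivatives in $x$ and $h$ is bounded by a power of $\log N$. No step crosses a break point. By Taylor's theorem the propagator over one step is $T(\rho h_j)+O(h^{2m+2})$. By (E1) the total error is $O(h^{2m+1}N^{C\Lambda})$, where $C$ does not depend on $m$. It remains to take $m$ large.
\end{proof}

\begin{prop}\label{prop:expansion}
Let $\delta>d$. Uniformly for $|\rho|\le2\delta^{-1}\log N$,
\begin{equation}\label{eq:expansion}
F_N(\rho)=\sin\rho+h^2\rho^3G(\rho)+O\big(h^4e^{3\delta|\rho|+|\Im\rho|}\big),
\end{equation}
where
\[
G(\rho)=\int_\Gamma g(z)\left(\frac{\cos\rho}{24}+\frac{\cos(\rho(1-2z))}{8}\right)dz .
\]
Moreover $\rho^3G(\rho)=O(e^{2\delta|\rho|+|\Im\rho|})$.
\end{prop}
\begin{proof}
Choose a regular $\delta'\in(d,\delta)$. By Lemma~\ref{lem:depth} all $A_n$ have depth at most $d$, so we may solve \eqref{eq:modified} along $\Gamma_{\delta'}$. Write this path as $z=s-it(s)$, with $0\le t\le\delta'$. On it, $\|A\|$ is at most $h^2$ times a polynomial in $|\rho|$. Substitute
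\[
Y=D(s)V,\qquad D(s)=e^{i\rho(\delta'/2-t(s))J},\qquad \|D^{\pm1}\|\le e^{\delta'|\rho|/2}.
\]
Then $dV/ds=(\rho J+E)V$, where
\[
E=(1-it')D^{-1}AD,\qquad \|E\|_\infty\le Ch^2e^{\delta|\rho|}\le C .
\]
By (E2) the terms of order two and higher sum to $O(h^4e^{2\delta|\rho|+|\Im\rho|})$. Returning to $Y$ costs at most a factor $e^{\delta'|\rho|}$. The terms of order zero and one become
\[
e^{\rho J}+\int_{\Gamma_{\delta'}}e^{\rho(1-z)J}A(z)e^{\rho zJ}\,dz .
\]
In this integral the term $h^{2n}A_n$ contributes $O(h^{2n}e^{2\delta|\rho|+|\Im\rho|})$. Since $XJ=-JX$, we have $e^{\rho(1-z)J}Xe^{\rho zJ}=e^{\rho(1-2z)J}X$. The $(1,2)$ entry of the contribution of $h^2A_1$ is thus $h^2\rho^3G(\rho)$. Lemma~\ref{lem:modified} completes the proof.
\end{proof}

\subsection{The logarithmic law}
The second term of \eqref{eq:expansion} can overtake the first when $\rho\approx(\log N)/d$. The remainder stays below it for some distance beyond this point, which allows us to show that eigenvalues are really lost there.

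\begin{thm}\label{thm:law}
Let $z$ be a grid map with singularity depth $d$. Then
\begin{equation}\label{eq:law}
\lim_{\eps\to0}\ \liminf_{N\to\infty}\frac{\nu_N(\eps)}{\log N}=\frac1{\pi d},
\end{equation}
where $1/0=\infty$. If $d>0$ and $\log|c_j(g)|/(2\pi j)\to d$ as $j\to+\infty$, then \eqref{eq:law} also holds with $\limsup$ in place of $\liminf$.
\end{thm}
\begin{proof}
\emph{Lower bound.} Take $\delta>d$ and $0<\beta<1$. If $\pi j\le\beta\delta^{-1}\log N$, Proposition~\ref{prop:expansion} gives
\[
F_N(\rho)=\sin\rho+O(N^{2\beta-2})\qquad\text{for }|\rho-\pi j|\le1 .
\]
By Rouch\'e's theorem, $F_N$ has a zero $\pi j+O(N^{2\beta-2})$. Hence the lower limit of $\nu_N(\eps)/\log N$ is at least $\beta/(\pi\delta)$ for every $\eps$. Let $\beta\to1$ and $\delta\to d$.

\emph{Upper bound.} Let $d>0$ and $1<\beta<2$. By Lemma~\ref{lem:depth} there is a sequence of pairs $(j,N)$ tending to infinity such that, with $\rho_0=\pi j$,
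\begin{equation}\label{eq:pairs}
\log|c_j(g)|=(2d+o(1))\rho_0,\qquad \beta\log N=(d+o(1))\rho_0 .
\end{equation}
Under the additional hypothesis every large $N$ occurs in such a sequence, with $j=\lfloor\beta\log N/(\pi d)\rfloor$.

Put $\mu=2d-2d/\beta>0$, so that $h^2e^{2d\rho_0}=e^{(\mu+o(1))\rho_0}$. Since $\beta<2$, all sufficiently small $\sigma\in(0,1)$ satisfy $(1+\sigma)\beta<2$, $\sigma\le d(1-\sigma)$ and
\begin{equation}\label{eq:sigma}
\max\{\sigma,\ 3d(1+\sigma)+\sigma-4d/\beta\}<\mu-2d\sigma .
\end{equation}
Fix such a $\sigma$, and let $\mathcal D$ be the disc $|\rho-\rho_0|\le\sigma\rho_0$. For $\delta$ close to $d$, the expansion \eqref{eq:expansion} holds on $\mathcal D$. By \eqref{eq:sigma} its first and last terms are $O(e^{(\mu-2d\sigma)\rho_0})$ there.

At the centre of the disc,
\[
(-1)^jG(\pi j)=\frac{c_0(g)}{24}+\frac{c_j(g)+c_{-j}(g)}{16},
\]
and $c_{-j}(g)=O(1)$ because $\Im z\le0$. Consequently
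\begin{equation}\label{eq:centre}
\log|F_N(\rho_0)|=\mu\rho_0+o(j).
\end{equation}

To bound $G$ on $\mathcal D$ we integrate over $\Gamma_\delta$, for regular $\delta>d$. At $z=s-it$,
\[
|\cos(\rho(1-2z))|\le\exp\big(2t\Re\rho+|1-2s|\,|\Im\rho|\big).
\]
Let $a=\max\{|1-2s|:y(s)\ge d/2\}$. Then $a<1$, since $y$ vanishes at both ends. If $t\ge d/2$, the exponent is at most $2\delta\Re\rho+a|\Im\rho|$. If $t<d/2$, it is at most $2d\Re\rho$, because $|\Im\rho|\le d\Re\rho$ on $\mathcal D$. The last bound also covers the term $\cos\rho$. As $\delta$ may be arbitrarily close to $d$,
\begin{equation}\label{eq:disc}
\log|F_N(\rho)|\le\mu\rho_0+2d\,\Re(\rho-\rho_0)+a|\Im\rho|+o(j)\qquad\text{on }\mathcal D .
\end{equation}
The mean of $|\Im\rho|$ over $\partial\mathcal D$ is $2\sigma j$. Jensen's formula with \eqref{eq:centre} and \eqref{eq:disc} gives
\begin{equation}\label{eq:jensen}
\sum_{F_N(\rho)=0}\log^+\frac{\sigma\rho_0}{|\rho-\rho_0|}\le2a\sigma j+o(j).
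\end{equation}

Suppose that $\nu_N(\eps)\ge(1+\sigma)j$ for infinitely many of the pairs. Taking square roots of the eigenvalues, we find zeros $\rho_l$ with $|\rho_l-\pi l|\le\eps\pi l\le2\eps\rho_0$ for $1\le l\le(1+\sigma)j$. The left hand side of \eqref{eq:jensen} is then at least
\[
\sum_{|l-j|\le\sigma j}\log^+\frac{\sigma}{|l/j-1|+2\eps}
=2j\int_0^\sigma\log^+\frac{\sigma}{t+2\eps}\,dt+o(j).
\]
The integral tends to $\sigma$ as $\eps\to0$. Since $a<1$, this contradicts \eqref{eq:jensen} for all small $\eps$. For these $\eps$ we have, along the sequence,
\[
\nu_N(\eps)<(1+\sigma)j=\big((1+\sigma)\beta+o(1)\big)\frac{\log N}{\pi d}.
\]
Letting $\sigma\to0$ and $\beta\to1$ proves both claims.
\end{proof}

In particular, $\nu_N(\eps)/\log N$ tends to infinity for every $\eps$ if and only if $d=0$. The next result shows that this is decided by the position of the points, and that smoothness of the contour is not enough.

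\begin{cor}\label{cor:grids}
\begin{itemize}
\item[(a)] Let $r>0$ and $\Im R_z>0$. If a grid map starts by traversing $[0,r/R_z]$ at constant speed, then $d\ge d_0=r\Im R_z/|R_z|^2$. The limit \eqref{eq:law} is then at most $1/(\pi d_0)$, whatever the layer.
\item[(b)] The contour of any $C^\infty$ grid map is also the contour of a $C^\infty$ grid map with $d=0$.
\end{itemize}
\end{cor}
\begin{proof}
(a) The point $r/R_z$ has depth $d_0$. Suppose that $d<\delta<d_0$, and let $(s_1,s_2)$ be the component of $\{y>\delta\}$ that contains $\Re(r/R_z)$. On the corresponding component of $K_\delta$, the extension of $g$ is constant along a straight piece of the boundary. By the reflection principle it is constant. Since $\Re z'>0$, the derivative $z'$ is then constant on the whole arc over $(s_1,s_2)$. So $y$ is strictly increasing there, which contradicts $y(s_1)=y(s_2)=\delta$.

(b) Take a smooth Jordan domain that has $\Gamma$ in its boundary, lies above $\Gamma$, and contains the interior of $K_0$. Let $z$ map the upper half plane conformally onto it, with $[0,1]$ going to $\Gamma$. By the Kellogg--Warschawski theorem \cite[Chapter~3]{Pom}, $z$ is smooth up to $[0,1]$ and has a nonzero derivative there. Its restriction to $[0,1]$ is a grid map, and $(z'\circ z^{-1})^2$ extends $g$ to $K_0$.
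\end{proof}

\section{Conformal grids}\label{sec:conformal}
For the grid in Corollary~\ref{cor:grids}(b), $\log z'$ is holomorphic in a half plane. The logarithm of the step length and the scaling angle are thus harmonic conjugates, which is a Kramers--Kronig relation in the sense of \cite{HAL}. We now show how much such a grading can gain.

\subsection{Eigenvalues on a nearly analytic grid}
A grid with a real interior and a complex layer cannot be analytic across the real $x$-axis. We assume instead that $z'$ is exponentially close to a function that continues a small distance $\omega$ below it. The grid map may now depend on $N$.

\begin{prop}\label{prop:conformal}
For every $M\ge1$ there are $c,C,N_1>0$ with the following property. Let $N\ge N_1$ and $24(\log N)/N\le\omega\le1$. Let $z$ be a grid map that is the restriction of a function holomorphic in $\Im x>0$ and $C^1$ in $\Im x\ge0$. Assume that for some $0<H\le M$:
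\begin{itemize}
\item[(i)] $\Re z'\ge1/M$ on the rectangle $Q=[0,1]+i[0,H]$;
\item[(ii)] $\Im z(t)\le-t(1-t)/M$ and $\Im z(t+iH)\ge1/M$ for $0\le t\le1$;
\item[(iii)] there is a holomorphic function $q$ on $\Im x>-\omega$ with $|q|,|q'|\le M$, such that $|q-z'|\le Me^{-\omega N}$ for $\Im x\ge0$.
\end{itemize}
Then $-L_h$ has distinct simple eigenvalues $\lambda_{j,h}$, $1\le j\le c\omega N$, with
\[
|\lambda_{j,h}/\lambda_j-1|\le Cj^2h^2 .
\]
They include all eigenvalues of modulus at most $(c\omega N)^2$.
\end{prop}
\begin{proof}
All constants depend only on $M$. Let $1\le|\rho|\le c_1\omega N$ with $c_1$ small, and put $\tau=\rho h$. Then $|\tau|\le c_1$ and $e^{-\omega N/12}\le h^2\le|\tau|^2$. For small $t$,
\[
T(t)=P(t)e^{\xi(t)J}P(t)^{-1},\quad \xi(t)=2\arcsin\frac t2,\quad
P(t)=\operatorname{diag}\Big(1,\sqrt{1-t^2/4}\Big).
\]
In particular $\log T(t)=\xi PJP^{-1}=tJ+O(t^3)$.

\emph{Step 1: an exponentially accurate modified equation.} We use an iteration on shrinking domains, in the manner of Neishtadt \cite{Nei} and Benettin and Giorgilli \cite{BG}. For a matrix function $B$, let $U[B](x)$ be the propagator of $dY/ds=B(x+sh)Y$ over $0\le s\le1$. If $B$ and $B+\Delta$ are bounded by $b$ on $[x,x+h]$, a termwise comparison of the Picard series gives
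\begin{equation}\label{eq:picard}
\Big\|U[B+\Delta](x)-U[B](x)-\int_0^1\Delta(x+sh)\,ds\Big\|\le(e^b-1)\sup_{[x,x+h]}\|\Delta\| .
\end{equation}
Put $\bar q(x)=\int_0^1q(x+sh)\,ds$ and $S=T(\tau\bar q)$. Define
\[
B_0=\log T(\tau q),\qquad E_n=S-U[B_n],\qquad B_{n+1}=B_n+E_n .
\]
These functions are holomorphic for $\Im x>-\omega$. Let $\|\cdot\|_n$ be the supremum norm on $\Im x>-\omega+2nh$.

For fixed $x$, the matrix $S(x)$ is the propagator for the constant coefficient $\log S(x)$. Moreover
\[
B_0(x+sh)-\log S(x)=\tau\big(q(x+sh)-\bar q(x)\big)J+O(h|\tau|^3).
\]
The first term on the right is $O(h|\tau|)$ and has mean zero in $s$. So \eqref{eq:picard}, with $b=O(|\tau|)$, gives $\|E_0\|_0\le Ch|\tau|^2$.

We claim that $\|E_n\|_n\le2^{-n}\|E_0\|_0$. Assume this up to index $n$. Then $B_n$ and $B_{n+1}$ are within $2\|E_0\|_0$ of $B_0$ in the norm $\|\cdot\|_n$. For small $c_1$ we may thus apply \eqref{eq:picard} to $B_n$ and $E_n$ with $e^b-1\le1/4$. Cauchy's estimate gives $\|E_n'\|_{n+1}\le\|E_n\|_n/(2h)$, and hence
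\[
\|E_{n+1}\|_{n+1}\le\Big\|E_n-\int_0^1E_n(\cdot+sh)\,ds\Big\|_{n+1}+\tfrac14\|E_n\|_n\le\tfrac12\|E_n\|_n .
\]
This proves the claim.

Take $B=B_n$ with $n=\lfloor\omega N/4\rfloor$. On $\Im x>-\omega/2$ we obtain
\begin{equation}\label{eq:B}
B=B_0+O(h|\tau|^2),\qquad U[B]=S+O(|\tau|e^{-\omega N/6}).
\end{equation}
By (iii), $T(\rho h_j)=S(jh)+O(|\tau|e^{-\omega N})$. By (E1), the product of the matrices $T(\rho h_j)$ differs from the propagator of
\begin{equation}\label{eq:ode}
dY/dx=NB(x)Y
\end{equation}
from $0$ to $1$ by at most $C|\rho|e^{C|\rho|-\omega N/6}$. For small $c_1$ this is $O(|\rho|h^2)$, and hence $O(|\tau|^2)$.

\emph{Step 2: a path with a straight phase.} Put $Y=P(\tau q)V$. Both $P(\tau q)-I$ and its $x$-derivative are $O(|\tau|^2)$. By \eqref{eq:B}, equation \eqref{eq:ode} becomes
\[
dV/dx=\big(N\xi(\tau q)J+O(|\tau|^2)\big)V .
\]
Define
\[
\Theta(\rho)=N\int_0^1\xi(\tau q(x))\,dx,\qquad
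\psi(x)=\frac N{\Theta(\rho)}\int_0^x\xi(\tau q(x'))\,dx' .
\]
By (iii), $\Theta=\rho(1+O(|\tau|^2))$, and $\psi'=z'+O(|\tau|^2)$ on $Q$. Also $\psi-z$ vanishes at $0$ and $1$. For small $c_1$, conditions (i) and (ii) therefore give $\Re\psi'\ge1/(2M)$ on $Q$, with $\Im\psi\le0$ on the lower edge and $\Im\psi>0$ on the upper edge.

The derivative of $\Im\psi$ in the vertical direction is $\Re\psi'$. So each vertical segment of $Q$ contains exactly one point where $\psi$ is real. By the implicit function theorem these points form a smooth path from $0$ to $1$. Along it $\psi$ increases from $0$ to $1$, because $\psi'\ne0$.

We solve \eqref{eq:ode} along this path, with $\psi$ as the parameter. The equation reads $dV/d\psi=(\Theta J+O(|\tau|^2))V$. By (E2) and Step~1,
\begin{equation}\label{eq:sine}
F_N(\rho)=\sin\Theta(\rho)+O\big(|\tau|^2e^{|\Im\Theta(\rho)|}\big).
\end{equation}

\emph{Step 3: the zeros.} The function $\Theta$ is odd and holomorphic on the whole disc $|\rho|\le c_1\omega N$. There
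\[
\Theta'(\rho)=\int_0^1q\,(1-\tau^2q^2/4)^{-1/2}\,dx
\]
is within $1/4$ of $1$, if $c_1$ is small and $N_1$ is large. So $\Theta$ is injective, $\frac34|\rho|\le|\Theta|\le\frac54|\rho|$, and $\Theta$ serves as a coordinate on $|\Theta|<\frac34c_1\omega N$.

Let $c=c_1/10$ and $n=\lfloor c\omega N\rfloor$. Consider the circles $|\Theta-\pi j|=1$, $1\le j\le n$, and the circle $|\Theta|=\pi(n+\frac12)$. On all of them $|\sin\Theta|e^{-|\Im\Theta|}$ is bounded below by an absolute constant. By \eqref{eq:sine} and Rouch\'e's theorem, each small circle contains one zero $\rho_j$ of $F_N$, and the large circle contains $2n+1$ zeros. As $F_N$ is odd, these are $0,\pm\rho_1,\dots,\pm\rho_n$. The large circle encloses the image of $|\rho|\le c\omega N$.

Finally \eqref{eq:sine} gives $\Theta(\rho_j)=\pi j+O(j^2h^2)$, and therefore $\rho_j=\pi j(1+O(j^2h^2))$. Put $\lambda_{j,h}=\rho_j^2$.
\end{proof}

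\subsection{A grid with a real interior}
We return to the physical contour, the broken line $[0,r]\cup[r,R_z]$ with
\[
R_z=r+(R-r)e^{i\theta},\qquad 0<r<R,\quad 0<\theta<\pi/2 .
\]
Let $\alpha=1-\theta/\pi$. The Schwarz--Christoffel map
\begin{equation}\label{eq:SC}
Z(x)=r+e^{i\theta}x^\alpha,\qquad 0\le\arg x\le\pi,
\end{equation}
sends the negative axis to $(-\infty,r)$ and the positive axis to the ray from $r$ through $R_z$. Averaging $Z$ over short real translations rounds the corner. It keeps the holomorphy in the upper half plane, and it keeps the two straight ends.

\begin{thm}\label{thm:grid}
Let $r,R,\theta$ be as above and let $\eta>0$. There are $c,C>0$ such that for every large $N$ there is a grid $\zeta_0=0,\zeta_1,\dots,\zeta_N=R_z$ with the following properties.
\begin{itemize}
\item[(a)] Every step has length between $c/N$ and $C/N$, and argument in $[0,\theta]$. Every point at a distance more than $\eta$ from $r$ lies on $[0,r]\cup[r,R_z]$.
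\item[(b)] For $1\le j\le cN/\log N$, the negative Shortley--Weller Laplacian on this grid has distinct simple eigenvalues
\[
\left(\frac{j\pi}{R_z}\right)^2(1+e_j),\qquad |e_j|\le C\frac{j^2}{N^2}.
\]
They include all its eigenvalues of modulus at most $|R_z|^{-2}(cN/\log N)^2$.
\end{itemize}
For each $0<s<1$ the same holds with $N^s$ in place of $N/\log N$, for the grids $\zeta_j=R_zz(j/N)$ of one fixed $C^\infty$ grid map $z$. In that case $z$, $c$ and $C$ also depend on $s$.
\end{thm}
\begin{proof}
\emph{The grid.} Let $\theta_0=\arg R_z\in(0,\theta)$. The distance from the corner to the chord is $r\sin\theta_0$, which is less than both $r$ and $R-r$. Fix $\ell>0$ with
\[
(4\ell)^\alpha\le\min\{\eta,\ \tfrac12r\sin\theta_0\}.
\]
Fix a $C^\infty$ probability density $\chi$ supported in $[-\ell,\ell]$, and put $w=Z*\chi$, where the convolution is in the real direction. Since $|x|^{\alpha-1}$ is uniformly locally integrable, $w'$ and $w''$ are bounded and continuous on $\Im x\ge0$.

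Let $\kappa$ be a second probability density on $[-\ell,\ell]$, to be chosen below. Then $(w*\kappa)(x)$ is an average of $Z$ over $[x-2\ell,x+2\ell]$. It is real for $x\le-2\ell$, lies on the ray for $x\ge2\ell$, and is within $(4\ell)^\alpha$ of $r$ in between. It takes the values $0$ and $R_z$ at points $x_-<-2\ell$ and $x_+>2\ell$, which are within $2\ell$ of $-r^{1/\alpha}$ and $(R-r)^{1/\alpha}$. Put
\begin{equation}\label{eq:grid}
z(x)=\frac{(w*\kappa)\big(x_-+(x_+-x_-)x\big)}{R_z},\qquad \zeta_j=R_zz(j/N).
\end{equation}

\emph{Conditions (i) and (ii).} The constants in this paragraph do not depend on $\kappa$. On the closed upper half plane $\arg Z'\in[0,\theta]$, so $\Re(Z'/R_z)\ge|Z'/R_z|\cos\theta$. After averaging,
\[
\Re z'(x)\ge c(1+|x|)^{\alpha-1},\qquad |z'(x)|\le C,\qquad \arg(R_zz'(x))\in[0,\theta].
\]
This proves (a), and (i) for any fixed $H$. It also shows that
\[
\Im z(t+iH)=\Im z(t)+\int_0^H\Re z'(t+iv)\,dv\ge1,\qquad 0\le t\le1,
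\]
for a fixed large $H$. On the first straight part of the contour $\Im z'\le-c$, and on the last $\Im z'\ge c$. On the rounded part $\Im z\le-r\sin\theta_0/(2|R_z|)$. Hence $\Im z(t)\le-ct(1-t)$, which completes (ii). In particular $z$ is a grid map.

\emph{Condition (iii).} Let $0<b\le1$. Suppose that $\tilde\kappa$ is entire and
\begin{equation}\label{eq:kernel}
\sup_{|v|\le b}\int_{\mathbb R}|\tilde\kappa(t+iv)|\,dt\le C,\qquad
\|\kappa-\tilde\kappa\|_{L^1(\mathbb R)}\le Ce^{-bN}.
\end{equation}
The function
\[
x\mapsto\int_{\mathbb R}w'(x+ib-t)\,\tilde\kappa(t-ib)\,dt
\]
is holomorphic for $\Im x>-b$, and it is bounded there together with its derivative. For $\Im x\ge0$, a shift of the line of integration shows that it equals $w'*\tilde\kappa$. So it differs from $w'*\kappa$ by $O(e^{-bN})$. After the affine change of variable in \eqref{eq:grid}, this gives (iii) with $\omega=b/\max\{1,x_+-x_-\}$.

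\emph{The kernel for $N/\log N$.} Take
\begin{equation}\label{eq:cosh}
b=\frac{\ell}{\log N},\qquad \tilde\kappa(t)=C_Ne^{-\cosh(t/b)},
\end{equation}
and let $\kappa$ be the restriction of $\tilde\kappa$ to $[-\ell,\ell]$. The constant $C_N$, of order $1/b$, gives $\kappa$ mass one. For $|v|\le b$ we have $|\tilde\kappa(t+iv)|\le C_Ne^{-\cos(1)\cosh(t/b)}$. The mass of $\tilde\kappa$ outside $[-\ell,\ell]$ is $O(e^{-\cosh\log N})=O(e^{-N/2})$. So \eqref{eq:kernel} holds for large $N$.

\emph{The kernel for $N^s$.} Let $\kappa$ be a fixed density in a Gevrey class of order strictly between $1$ and $1/s$. Its Fourier transform satisfies $|\hat\kappa(p)|+|\hat\kappa'(p)|\le Ce^{-|p|^s}$. Let $\tilde\kappa$ have the Fourier transform $\hat\kappa(p)\varphi(p/N)$, where $\varphi$ is smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. With $b=N^{s-1}/4$ we have $b|p|\le|p|^s/2$ for $|p|\le2N$. Both bounds in \eqref{eq:kernel} now follow from $\|f\|_{L^1}\le C\|\hat f\|_{H^1}$.

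In the two cases $\omega N$ is of order $N/\log N$ and $N^s$, respectively. Proposition~\ref{prop:conformal} applies for large $N$, with $M$ independent of $N$. Dividing its eigenvalues by $R_z^2$ proves (b).
\end{proof}

A prescribed physical interval remains exactly real if the corner is placed more than $\eta$ to its right.

\section{Examples}\label{sec:examples}
For the layers in common use, the additional hypothesis of Theorem~\ref{thm:law} can be checked directly. The logarithmic law then holds along all admissible $N$.

\begin{cor}\label{cor:standard}
Let $r/R\in(0,1)$ be rational. Let $z(x)=\zeta(Rx)/R_z$ with $R_z=\zeta(R)$, where $\zeta(x)=x$ for $x\le r$ and, for $x>r$, either
\begin{itemize}
\item[(a)] $\zeta(x)=r+e^{i\theta}(x-r)$ with $0<\theta<\pi/2$, or
\item[(b)] $\zeta(x)=x+i\sigma(x-r)^p$, with $\sigma>0$ and an integer $p\ge2$ such that $(p-1)\arg R_z<\pi/2$.
\end{itemize}
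Then $d=d_0$. As $\eps\to0$, both the lower and the upper limit of $\nu_N(\eps)/\log N$ tend to $|R_z|^2/(\pi r\Im R_z)$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:depth} and Theorem~\ref{thm:law} it suffices to show that $\log|c_j(g)|/(2\pi j)\to d_0$. Note that $|e^{2\pi ijr/R_z}|=e^{2\pi jd_0}$. In case (a), $g$ takes two different values $g_-$ and $g_+$, and
\[
c_j(g)=(g_--g_+)\frac{e^{2\pi ijr/R_z}-1}{2\pi ij}.
\]

In case (b) put $\theta_0=\arg R_z$ and $q(t)=1+ip\sigma t^{p-1}$. Since $c_j(1)=0$, we may subtract the interior value of $g$. This gives
\[
c_j(g)=\frac{R^2}{R_z^3}\,e^{2\pi ijr/R_z}\int_0^{R-r}(q^3-q)\,e^{2\pi ij(t+i\sigma t^p)/R_z}\,dt .
\]
By convexity, $\Im((r+t+i\sigma t^p)/R_z)\ge0$ for $t\ge R-r$. Extending the integral to $+\infty$ therefore changes $c_j(g)$ by $O(1)$.

The hypothesis provides an angle $\phi$ with $\theta_0<\phi<(\theta_0+\pi/2)/p$. The integrand decays at infinity in the sector $0\le\arg t\le\phi$, so we may rotate the path to $\arg t=\phi$. On this ray $\Im((t+i\sigma t^p)/R_z)\ge c|t|$. Also $q^3-q\sim2ip\sigma t^{p-1}$ at $t=0$. The substitution $t=u/j$ and dominated convergence show that the integral is asymptotic to a nonzero constant times $j^{-p}$.
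\end{proof}

For the parameters used in \cite{RV}, namely $r=1$ and $R_z=1+\frac14e^{i\pi/6}$, we have $d_0\approx0.0836$ and $1/(\pi d_0)\approx3.81$. Quadratic and cubic layers of type (b) with the same $r$ and $R_z$ have exactly the same constant. For this contour the exponent in \eqref{eq:SC} is $\alpha=5/6$. Before the averaging, the step length of the conformal grid is proportional to $|\zeta-r|^{-1/5}$. The grading that raises the count from the order $\log N$ to at least $cN/\log N$ is thus mild, and it makes the grid \emph{coarser} towards the corner.

\section{Discussion and Conclusions}
We have analyzed how the number of accurate eigenvalues of the three-point Laplacian depends on the complex grid. For a fixed grid map satisfying \eqref{eq:map}, the lower limit \eqref{eq:law} is determined by the depth to which the squared step size continues analytically towards the chord. With a uniform interior grid, this continuation cannot pass the level of the junction with the layer. The logarithm found in \cite{RV} therefore survives, at least along a sequence of $N$, every fixed smoothing of the corner. When the interior and the layer are graded together by one conformal map, the same scheme can give $cN/\log N$ accurate eigenvalues.

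Some questions remain open. For a general grid map the upper bound is proved only along a sequence of $N$. It does not cover layers that are redesigned for each $N$ next to a uniform interior. Since the matrix has $N-1$ eigenvalues, Theorem~\ref{thm:grid} is optimal up to a factor $\log N$. That factor comes from the width of the kernel \eqref{eq:cosh}, and we do not know whether it can be removed while the interior stays exactly real.

All results are asymptotic, and the constants in Theorem~\ref{thm:grid} have been neither optimized nor tested numerically. In \cite{RV} the end of the handle serves as an indicator for the end of a plateau in the GMRES iteration count. We prove nothing about iteration counts. Conformal grids would be a natural test of that indicator, since they lengthen the handle while the continuous eigenvalues stay fixed.

\begin{thebibliography}{99}
\bibitem{BG} G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.} 74 (1994), 1117--1143.
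\bibitem{Berenger} J.-P. B\'erenger. A perfectly matched layer for the absorption of electromagnetic waves. \emph{J. Comput. Phys.} 114 (1994), 185--200.
\bibitem{Chern} A. Chern. A reflectionless discrete perfectly matched layer. \emph{J. Comput. Phys.} 381 (2019), 91--109; arXiv:1804.01390.
\bibitem{CW} W. C. Chew and W. H. Weedon. A 3D perfectly matched medium from modified Maxwell's equations with stretched coordinates. \emph{Microwave Opt. Technol. Lett.} 7 (1994), 599--604.
\bibitem{DGK} V. Druskin, S. G\"uttel and L. Knizhnerman. Near-optimal perfectly matched layers for indefinite Helmholtz problems. \emph{SIAM Rev.} 58 (2016), 90--116; arXiv:1507.06265.
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}, 2nd ed. Springer, 2006.
\bibitem{HAL} S. A. R. Horsley, M. Artoni and G. C. La Rocca. Spatial Kramers--Kronig relations and the reflection of waves. \emph{Nature Photonics} 9 (2015), 436--439; arXiv:1503.00152.
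\bibitem{Longhi} S. Longhi. Kramers--Kronig potentials for the discrete Schr\"odinger equation. arXiv:1709.09344, 2017.
\bibitem{Mus} N. I. Muskhelishvili. \emph{Singular Integral Equations}. Noordhoff, 1953.
\bibitem{Nei} A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48 (1984), 133--139.
\bibitem{Pom} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{RV} B. Reps and W. Vanroose. Analyzing the wave number dependency of the convergence rate of a multigrid preconditioned Krylov method for the Helmholtz equation with an absorbing layer. arXiv:1105.3047, 2011.
\bibitem{RVZ} B. Reps, W. Vanroose and H. bin Zubair. On the indefinite Helmholtz equation: complex stretched absorbing boundary layers, iterative analysis, and preconditioning. \emph{J. Comput. Phys.} 229 (2010), 8384--8405.
\bibitem{Shapiro} B. Shapiro. The enigma of locally Toeplitz matrices. I. Discrete Schr\"odinger operators with complex potential. arXiv:2611.09301, 2026.
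\bibitem{Simon} B. Simon. The definition of molecular resonance curves by the method of exterior complex scaling. \emph{Phys. Lett. A} 71 (1979), 211--214.
\bibitem{WWRS} M. Weinm\"uller, M. Weinm\"uller, J. Rohland and A. Scrinzi. Perfect absorption in Schr\"odinger-like problems using non-equidistant complex grids. arXiv:1509.04947, 2015.
\bibitem{Zhang} Z. Zhang. How many numerical eigenvalues can we trust? \emph{J. Sci. Comput.} 65 (2015), 455--466.
\end{thebibliography}

\end{document}
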